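# Superlinear Newton Learning under Bidirectional Compression and Partial Participation, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods that learn compressed Hessians converge superlinearly near the solution. The existing proofs require all devices to take part in every round and to exchange exact models and gradients. We remove these requirements. Our method, Frozen-Target Newton (FTN), accepts arbitrary contraction or unbiased compressors, and its region of convergence does not depend on them. With sparsified models, Bernoulli gradients and randomly sampled devices, it converges superlinearly almost surely. We then give each device a budget of $b$ bits per round. When at most half of the devices participate, we prove that FTN is optimal among all randomized protocols, up to an absolute constant factor.

## 1 Introduction

A server and $n$ devices wish to solve

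$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where only device $i$ knows $f_i$. The average $f$ is $\mu$-strongly convex with minimizer $x^*$, and the local functions may be unrelated. Each device is available in a given round with probability at least $q$. We ask how many rounds are needed to reduce the distance to $x^*$ by a factor $2^{-L}$ when messages in both directions are compressed.

Throughout, $L\ge1$ and $\lambda:=\log_2(2n)$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\|\cdot\|$ is the Euclidean or spectral norm.

### 1.1 Compressed second order methods

NewtonLearn [10] and FedNL [20] learn the Hessians at $x^*$ from compressed corrections. Qian, Islamov, Safaryan and Richtárik [17], whose results we improve, allow any basis of the matrix space. They also combine bidirectional compression with partial participation. In that generality they prove local linear rates. Their superlinear theorems assume full participation, exact models and exact gradients.

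Newton-3PC [9] admits a wider class of compressors, but its rate under bidirectional compression is also linear. C2EDEN [14] sends Hessians column by column and has a doubly exponential local rate. Bergou et al. [3] obtain global convergence together with a local superlinear rate. These last two methods use all devices and exact vectors. Quantized Newton [1] uses finitely many bits and converges linearly. We know of no earlier superlinear guarantee that allows both bidirectional compression and random partial participation.

### 1.2 Lower bounds

Tsitsiklis and Luo [21] showed that $\Omega(dL)$ bits are needed for two parties. Multiparty bounds appear in [11, 7]. These results concern total communication and do not determine the best superlinear rate. The $\Omega(\log L)$ bound for second order oracles [2] does not apply to (1), because a device may send any function of its entire loss.

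## 2 Motivation and Contributions

### 2.1 Moving targets

The methods of [17] compress the difference between an estimate and a target that changes in every round. The target must move slowly enough for the compressor to follow it, so the guaranteed neighborhood shrinks with the compression ratio. We keep each target fixed until it has been delivered accurately.

### 2.2 Absent devices

A device sampled with probability $q$ misses the first $k$ rounds with probability $(1-q)^k$. This event dominates any superlinear bound on the mean squared error. We therefore bound the expected *time* needed to reach a given accuracy.

### 2.3 Contributions

**(1) Superlinear rates with compression and sampling.** FTN has the per-round traffic of the method BL2 of [17], plus three flag bits per device. Table 1 compares their guarantees.

**(2) A neighborhood independent of the compressors.** The rate theorems of [17] assume that the whole trajectory stays near the solution. That assumption is verified there for deterministic compressors, and under a coordinatewise convexity condition with a dimension-dependent radius. We only need a condition on the starting data.

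**(3) Optimality.** Suppose that $\tau\le n/2$ random devices each send and receive $b$ bits per round. We determine the optimal number of rounds up to an absolute constant, jointly in $n,\tau,d,b$ and $L$ (Theorem 5.1).

**Table 1.** Local guarantees, with constants omitted. The parameters $\delta$ and $\delta_{\rm M}$ belong to the Hessian and model compressors, $p$ is the probability of sending a gradient, and $M$ is the Hessian Lipschitz constant. In the last two rows $m=\max\{d/K,1/p\}$.

| | BL2 [17] | FTN |
|---|---|---|
| Initial radius | $\delta\delta_{\rm M}\,\mu/M$ | $\mu/M$ |
| Initial Hessian error | $\delta_{\rm M}\,\mu$ | $\mu$ |
| Rounds, general compressors | $L/(q\min\{p,\delta_{\rm M}\})$ | $L/(q\min\{p,\delta_{\rm M}\})$ |
| Rounds, Top-$K$ models | $mL/q$ | $\min\{mL,\sqrt{m(m+1/\delta)\lambda L}\}/q$ |
| The same, with Rank-1 Hessians | $mL/q$ | also at most $(m+d)\lambda\log(2L)/q$ |

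## 3 From Compressors to Transfers

A random map $\mathcal C$ on a Euclidean space is a *contraction compressor* if $\mathbb E\|\mathcal C(X)-X\|^2\le(1-\delta)\|X\|^2$. It is *unbiased* if $\mathbb E\,\mathcal C(X)=X$ and $\mathbb E\|\mathcal C(X)\|^2\le(\omega+1)\|X\|^2$. In the second case, $\mathcal C/(\omega+1)$ is a contraction compressor with $\delta=1/(\omega+1)$.

**Definition 3.1.** In a *transfer*, the sender holds a target $X$ and both parties know a reference $Y$. After one or more messages, both know $Y^+$ with

$$
\|Y^+-X\|\le 2^{-\gamma-2}\|Y-X\|. \tag{2}
$$

We call $\gamma\in\{1,2,\dots,\infty\}$ the *gain*. The transfer has *cost* $m\in\mathbb N$ if, at any stage, it ends within its next $m$ messages with probability at least $1/2$. This probability is conditional on the past and on the entire participation sequence.

We build transfers by repeated compression, as in [8]. Start from $Y'=Y$. The sender transmits $\mathcal C(X-Y')$ and both parties add it to $Y'$. If this would increase the error, the sender transmits zero instead. A flag bit announces when (2) holds.

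**Lemma 3.2.** In a space of dimension $D$, this procedure has the following parameters.

| Compressor | Gain | Cost |
|---|---|---|
| Any contraction compressor | $1$ | $\lceil5/\delta\rceil$ |
| Top-$K$ | $\infty$ | $\lceil D/K\rceil$ |
| Unscaled Rand-$K$ | $\infty$ | $\lceil (D/K)\log(2D)\rceil$ |
| Rank-$R$ on $\mathbb R^{d\times d}$ | $\infty$ | $\lceil d/R\rceil$ |
| Exact message with probability $p$ | $\infty$ | $\lceil1/p\rceil$ |

## 4 Newton Learning with Frozen Targets

The server and device $i$ share a local model $z_i$, a Hessian estimate $\mathbf H_i$ and an affine approximation $G_i$ of $\nabla f_i$. Each is updated through its own link. The server finds the root of the sum of the affine approximations, as in incremental and stochastic Newton methods [18, 12]. Hessians are reused over several steps, as in [5, 14].

> **Algorithm 1: FTN**
>
> **Initialization.** Set $z_i=z^0$, $\mathbf H_i=\mathbf H_i^0$ and $G_i(y)=g_i^0+\mathbf H_i^0(y-z^0)$. Let $x^0$ solve $\sum_iG_i(x)=0$.
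>
> **Round $k=1,2,\dots$** For each participating device $i\in S^k$:
>
> 1. Every idle link starts a transfer, using the values at the beginning of the round.
>    - *Model, from the server:* target $x^{k-1}$, reference $z_i$.
>    - *Hessian, to the server:* target $\nabla^2f_i(z_i)$, reference $\mathbf H_i$.
>    - *Gradient, to the server:* target $\nabla f_i(z_i)$, reference $G_i(z_i)$.
> 2. Every link sends one message.
> 3. A completed model transfer sets $z_i=Y^+$, and a completed Hessian transfer sets $\mathbf H_i=Y^+$. A completed gradient transfer sets $G_i(y)=Y^++\mathbf H(y-z)$, where $(z,\mathbf H)$ are the values of $(z_i,\mathbf H_i)$ when it started.
>
> The server then computes $x^k$ from $\sum_{i=1}^nG_i(x^k)=0$.

**Assumption 4.1.** For each $i$ there is a matrix norm $\|\cdot\|_{(i)}\ge\|\cdot\|$ such that $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|_{(i)}\le M\|x-y\|$ for all $x,y$. For some $r>0$ with $Mr\le\mu/60$ and all $i$,

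$$
\|z^0-x^*\|\le r,\qquad \|\mathbf H_i^0-\nabla^2f_i(x^*)\|_{(i)}\le\frac\mu{30},\qquad \|g_i^0-\nabla f_i(z^0)\|\le\frac{\mu r}4 .
$$

**Assumption 4.2.** The sets $S^k$ are i.i.d., are independent of the randomness of the compressors, and satisfy $\mathbb P(i\in S^k)\ge q$. Model and gradient transfers have gain at least $\gamma$ and cost at most $m$. Hessian transfers have gain $\gamma_{\rm H}$ and cost $m_{\rm H}$ in $\|\cdot\|_{(i)}$. We write $\bar m:=m+m_{\rm H}$.

Custom bases enter through the norms. In the notation of [17], take $\|\mathbf A\|_{(i)}=\sqrt{N_{\rm B}}R\,\|h^i(\mathbf A)\|_{\rm F}$ and $M=\sqrt{N_{\rm B}}RM_1$, where $h^i(\mathbf A)$ holds the coefficients of $\mathbf A$ in the basis of device $i$. Theorem 4.14(ii) of [17] requires a radius of at most $\delta\delta_{\rm M}\mu/(97M)$ and Hessian errors of at most $\delta_{\rm M}\mu/30$. Since BL2 starts from exact gradients, these conditions imply Assumption 4.1. We also do not need the individual $f_i$ to be convex.

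Let $T_L$ be the first round from which $\|x^k-x^*\|\le2^{-L}r$ holds forever. Assumptions 4.1 and 4.2 are in force in the next three theorems.

**Theorem 4.3 (Linear convergence of FTN).** We have

$$
\mathbb E\|x^k-x^*\|^2\le r^2\exp\Big(-\frac{qk}{170m}\Big),\qquad \mathbb E\,T_L\le \frac{CmL}{q}.
$$

**Theorem 4.4 (Superlinear convergence of FTN).**

(i) We have
$$
\mathbb E\,T_L\le\frac Cq\Big(\frac{mL}\gamma+\min\big\{mL,\sqrt{m\bar m\lambda L}\big\}\Big).
$$
If $\gamma=\infty$, then $\|x^k-x^*\|^{1/k}\to0$ almost surely.

(ii) We also have
$$
\mathbb E\,T_L\le\frac Cq\Big(\frac{mL}\gamma+\sqrt{\frac{m\,m_{\rm H}\lambda L}{\gamma_{\rm H}}}+\bar m\lambda\log\Big(2+\frac L\lambda\Big)\Big).
$$

(iii) If $\gamma=\gamma_{\rm H}=\infty$, then
$$
\mathbb E\,T_L\le\frac{C\bar m\lambda}q\Big\lceil\frac{\log(1+L)}{\log(2+m_{\rm H}/m)}\Big\rceil .
$$

If $q=1$ and vector transfers always end within $m$ messages, then $\lambda$ can be replaced by $1$ in (i). The same holds in (iii) if, in addition, Hessian transfers always end within $m_{\rm H}$ messages.

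With full participation and exact vectors, (i) gives $O(\sqrt{L/\delta})$ rounds, which corresponds to the superlinear rate of [17]. In that setting, (iii) with Rank-1 compression gives $O(d+d\log L/\log d)$ rounds, as for C2EDEN. Our bounds concern the error itself. We do not bound the ratio of consecutive errors, since $x^k$ may stay fixed during a transfer.

Both theorems rest on error bounds that hold on every sample path. Associate numbers $\zeta_i,\eta_i,\rho_i$, initially $1$, with the model, Hessian and gradient links. A bar denotes the average over $i$. Let $\xi$ be the largest integer power of two not exceeding $\bar\rho$. When a transfer ends, update its number by

$$
\zeta_i^+=\max\{2^{-\gamma}\zeta_i,\xi\},\quad
\eta_i^+=\max\{2^{-\gamma_{\rm H}}\eta_i,\zeta_i\},\quad
\rho_i^+=\max\{2^{-\gamma}\rho_i,\zeta_i\eta_i/4\}. \tag{3}
$$

The right-hand sides use the values at the start of that transfer.

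**Theorem 4.5 (Pathwise bounds).** The numbers $\zeta_i,\eta_i,\rho_i$ never increase. The server's model $x$ is always well defined, and

$$
\begin{aligned}
\|z_i-x^*\|&\le r\zeta_i, &\qquad \|\mathbf H_i-\nabla^2f_i(x^*)\|_{(i)}&\le\tfrac1{30}\mu\eta_i,\\
\|G_i(x^*)-\nabla f_i(x^*)\|&\le\tfrac3{10}\mu r\rho_i, & \|x-x^*\|&\le\tfrac23r\xi .
\end{aligned} \tag{4}
$$

## 5 Optimality under a Bit Budget

Fix $\mu$ and $r$. Let $\mathcal F$ be the class of problems, with their starting data, that satisfy Assumption 4.1 in the spectral norm with $M=\mu/(60r)$. The constants and the starting data are known to everyone.

In each round, an independent uniformly random set of $\tau$ devices participates, so $q=\tau/n$. Each participant receives $b$ bits and sends $b$ bits. Computation is unrestricted and randomness may be shared.

Let $T^*$ be the least number of rounds in which some protocol lets the server output $\hat x$ with $\|\hat x-x^*\|\le2^{-L}r$, with probability at least $1/2$ on every problem in $\mathcal F$.

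**Theorem 5.1 (Optimal number of rounds).** There is an absolute constant $C_0$ such that, for $d\ge1$, $1\le\tau\le n/2$, $L\ge C_0\lambda$ and $1\le b\le2^{d\sqrt{\lambda L}}$,

$$
T^*=\Theta\left(\frac n\tau\left(\frac{dL}b+\min\Big\{L,\ d\sqrt{\frac{\lambda L}b}\Big\}+\lambda\log\frac L\lambda\right)\right). \tag{5}
$$

The implied constants are absolute, and FTN with quantized transfers attains the bound. The lower bound remains valid if the downlink is unlimited and all participating sets are announced in advance.

The first term is the cost of describing the solution. The second is the cheaper of keeping the initial Hessians and learning better ones. The third is the cost of quadratic convergence when each step must hear from every device. Some upper limit on $b$ is needed, since enormous messages would let devices tabulate their losses.

For the lower bound we use *$(J,B)$-protocols*. These are deterministic protocols in which devices write bits on a public board in a fixed order. Each bit is a measurable function of the writer's loss and the board, and the output is a function of the board. Each device writes at most $B$ bits. The writing splits into $J$ consecutive, possibly empty, *phases*, and in each phase some device is silent.

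**Proposition 5.2 (Quadratic losses).** There is a distribution on $\mathcal F$ under which every $(J,B)$-protocol with success probability at least $1/4$ satisfies
$$
L\le B/d+C\lambda\qquad\text{and}\qquad L\le CJ(\lambda+B/d^2).
$$

**Proposition 5.3 (Nonquadratic losses).** For all $J$ and $B$, there is a distribution on $\mathcal F$ under which every $(J,B)$-protocol with success probability at least $1/4$ satisfies
$$
L\le C\,4^J\big(\lambda+d^{-1}\log(B+2)\big).
$$

Both proofs follow the uncertainty held by a silent party, an idea from the pointer chasing bound of Nisan and Wigderson [16]. An entropy argument for matrix chains appears in [13]. Our use of random volumes in Proposition 5.2 is inspired by estimates for the $k$-plane transform [4].

## 6 Extensions

**Low-dimensional data.** Suppose $f_i(x)=\varphi_i(\mathbf U_i^\top x)+\frac\mu2\|x\|^2$, where $\mathbf U_i\in\mathbb R^{d\times d_0}$ has orthonormal columns and is known to the server. Suppose also that the initial $G_i$ has the same structure as $\nabla f_i$. Then Theorem 5.1 holds with $d_0$ in place of $d$.

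Indeed, the server transfers only $\mathbf U_i^\top x$ and sets $z_i=\mathbf U_iY^++(\mathbf I-\mathbf U_i\mathbf U_i^\top)x$. The gradient and Hessian corrections have $d_0$ and $d_0^2$ coordinates, and they depend on $z_i$ only through $\mathbf U_i^\top z_i$. The lower bound follows by placing the hard problems in a common subspace. Thus the change of basis proposed in [17] leads to a worst-case optimal method for such data.

**Limitations.** The results are local, as are those of [17]. The quantizers in Theorem 5.1 use nets and are not computationally efficient. We do not determine $T^*$ for $\tau>n/2$ or $L<C_0\lambda$, and we report no experiments.

# Appendix

## A Proof of Lemma 3.2

The error never increases. At any stage, $\lceil5/\delta\rceil$ further messages therefore leave an expected squared error of at most $e^{-5}\|Y-X\|^2$. By Markov's inequality, (2) with $\gamma=1$ fails with probability at most $64e^{-5}<1/2$.

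Top-$K$ removes $K$ nonzero entries of the residual per message, and Rank-$R$ lowers its rank by $R$, until it vanishes. After $m$ messages, Rand-$K$ has missed some coordinate with probability at most $D(1-K/D)^m\le1/2$. The last compressor fails with probability $(1-p)^m\le1/2$. ∎

## B Proofs for FTN

### B.1 Proof of Theorem 4.5

As long as none of the numbers has increased, we have
$$
\zeta_i\ge\xi,\qquad\eta_i\ge\zeta_i,\qquad\rho_i\ge\zeta_i\eta_i/4 .
$$
Indeed, each left side equals $1$ or was set to at least an earlier value of the right side. Hence the next update (3) is not an increase either.

If $\|z-x^*\|\le r\zeta$, $\|\mathbf H-\nabla^2f_i(x^*)\|\le\mu\eta/30$ and $\zeta\le\eta$, then Taylor's formula gives

$$
\|\nabla f_i(z)-\nabla f_i(x^*)-\mathbf H(z-x^*)\|\le\frac{\mu r\zeta\eta}{30}+\frac{Mr^2\zeta^2}2\le\frac{\mu r\zeta\eta}{24}. \tag{6}
$$

Since $\frac14+\frac1{24}\le\frac3{10}$, the first three bounds in (4) hold initially.

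Suppose these three bounds have held so far. The linear part of $G=\frac1n\sum_iG_i$ is then within $\mu/30$ of $\nabla^2f(x^*)$. So $G$ has a unique root $x$, and
$$
\tfrac{29}{30}\mu\|x-x^*\|\le\|G(x^*)\|\le\tfrac3{10}\mu r\bar\rho\le\tfrac35\mu r\xi .
$$
This gives the fourth bound. It remains to check each kind of completed transfer. We drop the index $i$ from the numbers.

*Model.* Here $\|Y-X\|\le R_{\rm M}:=r\zeta+\frac23r\zeta^+$. The new error is at most
$$
2^{-\gamma-2}R_{\rm M}+\tfrac23r\xi\le\big(\tfrac14+\tfrac1{12}+\tfrac23\big)r\zeta^+=r\zeta^+ .
$$

*Hessian.* Here $\|Y-X\|_{(i)}\le R_{\rm H}:=\mu\eta/30+\mu\zeta/60$. The new error is at most
$$
2^{-\gamma_{\rm H}-2}R_{\rm H}+\frac{\mu\zeta}{60}\le\big(\tfrac14+\tfrac1{16}+\tfrac12\big)\frac{\mu\eta^+}{30}.
$$

*Gradient.* The linear part of the old $G_i$ was recorded when the numbers had values $\zeta'\le\eta'$, with $\zeta\le\zeta'$ and $\zeta'\eta'\le4\rho$. Applying (6) with $(\zeta',\eta')$ gives
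$$
\|Y-X\|\le\big(\tfrac3{10}+\tfrac16\big)\mu r\rho=\tfrac7{15}\mu r\rho=:R_{\rm G}.
$$
By (6) with $(\zeta,\eta)$, the new error at $x^*$ is at most
$$
2^{-\gamma-2}R_{\rm G}+\frac{\mu r\zeta\eta}{24}\le\big(\tfrac7{60}+\tfrac16\big)\mu r\rho^+\le\tfrac3{10}\mu r\rho^+ . \qquad∎
$$

We record for later use that this proof needs (2) only with $\|Y-X\|$ replaced by $R_{\rm M}$, $R_{\rm H}$ or $R_{\rm G}$.

### B.2 A lemma

Fix a stopping time and condition on the history up to it. Call a transfer *fresh* if it starts afterwards. Use unprimed symbols for values at the stopping time. By (3) and monotonicity, once the relevant link has completed $N\ge1$ fresh transfers,

$$
\zeta_i'\le\max\{2^{-N\gamma}\zeta_i,\bar\rho\},\quad
\eta_i'\le\max\{2^{-N\gamma_{\rm H}},\zeta_i\},\quad
\rho_i'\le\max\{2^{-N\gamma}\rho_i,\zeta_i\eta_i/4\}. \tag{7}
$$

These bounds also hold for $N=0$, with the powers of two read as $1$.

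**Lemma B.1.** Consider links of cost $m$, and call $\lceil2m/q\rceil$ consecutive rounds a *window*.

(i) The number $N$ of fresh transfers that one link completes in $s$ windows satisfies $\mathbb E\,2^{-N}\le2(7/8)^s$.

(ii) The expected time until all $n$ links have completed $u$ fresh transfers is $O(m(u+\lambda)/q)$.

*Proof.* The number of participations of a device in a window is binomial with mean at least $2m$. By Chebyshev's inequality, it is at least $m$ with probability at least $1/2$. So each window contains a completion with conditional probability at least $1/4$. At most one completed transfer is not fresh, and (i) follows.

By (i), Markov's inequality and a union bound, the wait in (ii) exceeds $s$ windows with probability at most $\min\{1,n2^u(7/8)^s\}$. Summing over $s$ proves (ii). ∎

If $q=1$ and transfers always end within $m$ messages, the wait in (ii) is at most $(u+1)m$. Using this bound below gives the last assertion of Theorem 4.4.

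### B.3 Proof of Theorem 4.3

Let $\Phi=2\bar\rho+\bar\zeta$, which starts at $3$ and never increases. Sixteen windows last at most $48m/q$ rounds and give $\mathbb E\,2^{-N}\le1/4$. By (7) and $\eta_i\le1$,
$$
\mathbb E\,\Phi'\le\tfrac14\Phi+\tfrac12\bar\zeta+\bar\rho=\tfrac34\Phi .
$$
Hence $\mathbb E\,\Phi^k\le4(3/4)^{qk/(48m)}$. By (4), $\|x^k-x^*\|^2\le\frac29r^2\Phi^k$, which proves the first claim.

Markov's inequality and summation over $k$ show that $\Phi$ falls below $2^{-L}$ in expected time $O(mL/q)$. By (4) and monotonicity, this bounds $\mathbb E\,T_L$. ∎

### B.4 Proof of Theorem 4.4

Put $Z=\max\{\bar\rho,\zeta_1,\dots,\zeta_n\}\le1$. Suppose that $\bar\eta\le2^{1-\ell}$ for some $\ell\ge1$, and let $u=\max\{1,\lceil(\ell+1)/\gamma\rceil\}$.

Wait until every device has completed $u$ fresh gradient transfers. By (7),
$$
\bar\rho'\le2^{-\ell-1}\bar\rho+Z\bar\eta/4\le2^{-\ell}Z .
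$$
From that moment, wait for $u$ fresh model transfers on every device. Afterwards all $\zeta_i$ are also at most $2^{-\ell}Z$. We call these two waits a *sweep of depth $\ell$*. A sweep multiplies $Z$ by at most $2^{-\ell}$ and takes $O(m(\ell/\gamma+\lambda)/q)$ rounds in expectation.

Let $\theta(\ell)$ be the expected time until $\bar\eta\le2^{1-\ell}$. Using $\lceil L/\ell\rceil$ sweeps, we get

$$
\mathbb E\,T_L\le\theta(\ell)+\frac{Cm}q\Big(\frac L\gamma+\frac{\lambda L}\ell\Big),\qquad1\le\ell\le L. \tag{8}
$$

The algorithm does not depend on $\ell$, so we may choose it freely.

(i) By Section B.3, we have $\bar\zeta\le2^{-\ell}$ after expected time $O(m\ell/q)$. Let $N_i$ count fresh Hessian transfers from then on. By (7),
$$
\bar\eta\le2^{-\ell}+\frac1n\sum_i2^{-N_i}.
$$
By Lemma B.1(i) and Markov's inequality, the last term falls below $2^{-\ell}$ in expected time $O(m_{\rm H}\ell/q)$. Thus $\theta(\ell)\le C\bar m\ell/q$.

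If $mL\le\bar m\lambda$, use Theorem 4.3. Otherwise $\ell=\sqrt{m\lambda L/\bar m}$ lies in $[1,L]$, and (8) gives the bound.

For $\gamma=\infty$ we obtain $\sum_j2^{-j}\,\mathbb E\,T_{2^j}<\infty$. Since $T_L$ is monotone in $L$, it follows that $T_L/L\to0$ almost surely. This gives $\|x^k-x^*\|^{1/k}\to0$.

(ii) Since $Z\le n\Phi$, we reach $Z\le2^{-\lambda}$ in expected time $O(m\lambda/q)$. If $Z\le2^{-a}$, then $\max\{1,\lceil a/\gamma_{\rm H}\rceil\}$ fresh Hessian transfers on every device give $\eta_i\le2^{-a}$ for all $i$. One sweep of depth $a$ then gives $Z\le2^{-2a}$. Repeat this for $a=\lambda,2\lambda,4\lambda,\dots$, up to the first $a\ge\ell$. We obtain
$$
\theta(\ell)\le\frac Cq\Big(\frac{m\ell}\gamma+\frac{m_{\rm H}\ell}{\gamma_{\rm H}}+\bar m\lambda\log\Big(2+\frac\ell\lambda\Big)\Big).
$$
In (8), let $\ell$ be the point of $[1,L]$ nearest to $\sqrt{m\lambda L\gamma_{\rm H}/m_{\rm H}}$. If this point is an endpoint, the additional cost is $O(\bar m\lambda/q)$.

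(iii) If $Z\le2^{-a}$ with $a\ge0$, one fresh Hessian transfer on every device permits sweeps of depth $a+1$. Perform $v=\lceil m_{\rm H}/m\rceil$ of them. In expected time $O(\bar m\lambda/q)$, this multiplies $a+1$ by $v+1$. Start from $a=0$ and repeat until $a\ge L$. ∎

## C Proofs for Section 5

By scaling, we take $\mu=1/2$, $r=2$ and $M=1/240$ in the lower bounds. We use $z^0=0$ and $\mathbf H_i^0=\mathbf I$. Shannon entropy $H$ and differential entropy $h$ use natural logarithms.

Let $i_j$ be a device that is silent in phase $j$. Let $\Pi_j$ be the board after that phase, with $\Pi_0$ empty. By merging phases and appending empty ones, we may assume $i_j\ne i_{j+1}$. The inputs that produce a given board form a product set. Independent inputs therefore remain independent given the board.

### C.1 Lemmas for quadratic losses

We use four standard facts.

- **(F1)** A $d\times d$ standard Gaussian matrix has expected norm at most $2\sqrt d$ [22].
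- **(F2)** A standard Gaussian $g\in\mathbb R^k$ has $\mathbb E\log\|g\|\ge\frac12\log k-1$. This follows from concavity of the logarithm and $\mathbb E\log|g_1|>-1$.
- **(F3)** If $y\in\mathbb R^k$ and $\mathbb E\|y\|^2\le kv$, then $h(y)\le\frac k2\log(2\pi ev)$. In particular, the unit ball has volume at most $(2\pi e/k)^{k/2}$.
- **(F4)** In a polynomial system with as many equations as unknowns, the number of solutions with nonsingular Jacobian is at most the product of the degrees (Bézout's bound [6]).

Give the symmetric matrices the Frobenius inner product. Let $\nu$ be the standard Gaussian law on this space, conditioned on $\Omega=\{\|\mathbf A\|<4\sqrt d\}$. By (F1) and Markov's inequality, the density of $\nu$ is at most twice the Gaussian density.

Draw $\mathbf A_1,\dots,\mathbf A_n$ independently from $\nu$, and set
$$
f_i(x)=\tfrac12x^\top(\mathbf I+\sigma\mathbf A_i)x-e_1^\top x,\qquad\sigma=\frac1{240\sqrt d},\qquad g_i^0=-e_1 .
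$$
These problems lie in $\mathcal F$. Their solution is $x^*=(\mathbf I+\frac\sigma n\sum_i\mathbf A_i)^{-1}e_1$, and $\frac12<\|x^*\|<2$. We write $\mathbf A_{-i}$ for all the matrices except $\mathbf A_i$.

**Lemma C.1.** Given $\mathbf A_{-i}$, the vector $x^*$ has a density bounded by $2(8n/\sigma)^d$.

*Proof.* Put $\mathbf K=\mathbf I+\frac\sigma n\sum_{l\ne i}\mathbf A_l$. Fix $x$ and $\varepsilon\le1/4$. If $\|x^*-x\|\le\varepsilon$, then $\|x\|\ge1/4$ and $\|(\mathbf K+\frac\sigma n\mathbf A_i)x-e_1\|\le2\varepsilon$. So $\mathbf A_iv$, with $v=x/\|x\|$, lies in a fixed ball of radius $8n\varepsilon/\sigma$.

Under the Gaussian law, $\mathbf A_iv$ has covariance $(\mathbf I+vv^\top)/2$ and density at most $1$. The event therefore has probability at most $2(8n/\sigma)^d$ times the volume of an $\varepsilon$-ball. ∎

Now let $d\ge4$ and $s=\lfloor d/4\rfloor$. Let $\mathbf P\in\mathbb R^{2s\times d}$ be a standard Gaussian matrix, independent of everything else. The next lemma says that the other devices together cannot locate $x^*$ much better than device $i$ can, unless they know a great deal about $\mathbf A_i$.

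**Lemma C.2.** Let the $\mathbf A_l$ be independent, with $\mathbf A_l$ distributed as $\nu$ conditioned on a set $\Omega_l$ of positive measure. Then
$$
h(\mathbf Px^*\mid\mathbf P,\mathbf A_{-i})\ge h(\mathbf Px^*\mid\mathbf P,\mathbf A_i)-Cd\lambda-\frac1s\log\frac1{\nu(\Omega_i)} .
$$

*Proof.* Keep $\mathbf A=\mathbf A_i$ and draw $s$ further independent copies of $\mathbf A_{-i}$. They define matrices $\mathbf K_1,\dots,\mathbf K_s$ as in Lemma C.1. Put
$$
\mathbf R_j=(\mathbf K_j+\tfrac\sigma n\mathbf A)^{-1},\qquad x_j=\mathbf R_je_1,\qquad F_j=\operatorname{span}(x_1,\dots,x_{j-1}),
$$
$$
\Delta_j=\operatorname{dist}(x_j,F_j),\qquad\mathcal V=\sum_{j=1}^s\mathbb E\log\Delta_j .
$$
Given $\mathbf A$, the vectors $x^*,x_1,\dots,x_s$ are i.i.d. By Lemma C.1, the law of $x^*$ given $\mathbf A_i$, or given $\mathbf A_{-i}$, has uniformly bounded density and support. Hence all entropies and logarithmic moments below are finite. We compare both entropies in the lemma with $2\mathcal V$.

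*Step 1: an upper bound on the entropy given $\mathbf A_i$.* We claim that
$$
\phi(w)=\frac{(s-1)!}{(2\pi)^s}\,e^{-\|w\|^2/2}\prod_{j=2}^s\operatorname{dist}(w,\mathbf PF_j)^{-2}
$$
is almost surely a probability density on $\mathbb R^{2s}$. In suitable orthonormal coordinates, $\operatorname{dist}(w,\mathbf PF_j)^2=w_j^2+\dots+w_{2s}^2$. For a standard Gaussian $g\in\mathbb R^k$ and a function $Q\ge0$ homogeneous of degree $-a$, with $k>a+2$, polar coordinates give
$$
\mathbb E\big[\|g\|^{-2}Q(g)\big]=\frac{\mathbb E\,Q(g)}{k-a-2}.
$$
Apply this for $j=2,\dots,s$ with $k=2s-j+1$ and $a=2(s-j)$. The factors are $1/(j-1)$, which proves the claim.

By Gibbs' inequality, $h(\mathbf Px^*\mid\mathbf P,\mathbf A)\le-\mathbb E\log\phi(\mathbf Px^*)$. Jensen's inequality over $\mathbf P$ gives
$$
\mathbb E\log\operatorname{dist}(\mathbf Px^*,\mathbf PF_j)^2\le\log(2s)+2\,\mathbb E\log\Delta_j .
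$$
Moreover, $\mathbb E\|\mathbf Px^*\|^2\le8s$, $\Delta_1\ge1/2$ and $(2s)^{s-1}/(s-1)!\le e^{2s}$. Therefore

$$
h(\mathbf Px^*\mid\mathbf P,\mathbf A_i)\le2\mathcal V+Cd. \tag{9}
$$

*Step 2: a Jacobian.* For fixed $\mathbf P,\mathbf K_1,\dots,\mathbf K_s$, consider the map
$$
\Xi:\Omega\to\mathbb R^{2s^2},\qquad\Xi(\mathbf A)=(\mathbf Px_1,\dots,\mathbf Px_s).
$$
Let $\mathcal J=\det(D\Xi\,D\Xi^\top)^{1/2}$. Denote the rows of $\mathbf P$ by $p_a$, and write $\operatorname{sym}\mathbf X=(\mathbf X+\mathbf X^\top)/2$. The gradient of the component $p_a^\top x_j$ is
$$
-\frac\sigma n\operatorname{sym}(\mathbf R_jp_ax_j^\top).
$$
Order these gradients lexicographically in $(j,a)$. Then $\mathcal J$ is the product of the distances from each gradient to the span of the earlier ones.

Let $\mathbf Q_j$ be the orthogonal projector onto $F_j^\perp$. The map $\mathbf X\mapsto\mathbf Q_j\mathbf X\mathbf Q_j$ does not increase the Frobenius norm, and it annihilates all gradients with first index below $j$. We also have $\|\operatorname{sym}(yz^\top)\|_{\rm F}\ge\|y\|\|z\|/\sqrt2$ and $\mathbf R_j\succeq\mathbf I/2$. So the distance belonging to $(j,a)$ is at least
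$$
\frac{\sigma\Delta_j}{2\sqrt2\,n}\operatorname{dist}\big(p_a,\ \mathbf R_j^{-1}F_j+\operatorname{span}(p_1,\dots,p_{a-1})\big).
$$
The subspace here is independent of $p_a$ and has dimension at most $3s\le3d/4$. By (F2) and $\sigma\sqrt d=1/240$,

$$
\mathbb E\log\mathcal J\ge2s\mathcal V-Cd^2\lambda. \tag{10}
$$

*Step 3: a lower bound on the entropy given $\mathbf A_{-i}$.* Choose orthonormal coordinates for $\mathbf A$. For a set $S$ of $2s^2$ coordinates, let $D_S$ be the corresponding square submatrix of $D\Xi$. By the Cauchy–Binet formula, $\mathcal J\le\sum_S|\det D_S|$. There are at most $2^{d^2}$ such sets.

Fix $S$, the coordinates outside $S$, and $y\in\mathbb R^{2s^2}$. Each $\mathbf A\in\Omega$ with $\Xi(\mathbf A)=y$ and $\det D_S\ne0$ gives a solution of
$$
(\mathbf K_j+\tfrac\sigma n\mathbf A)x_j=e_1,\qquad\mathbf Px_j=y_j\qquad(j=1,\dots,s).
$$
The unknowns are $x_1,\dots,x_s$ and the coordinates in $S$. The Jacobian of this system is nonsingular, because eliminating the $x_j$ leaves the Schur complement $D_S$. There are $sd$ equations of degree at most two, and the others are linear. By (F4), there are at most $2^{sd}$ such solutions.

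Let $\psi$ be any probability density on $\mathbb R^{2s^2}$. By the area formula, the integral of $\mathbf 1_\Omega\,\psi(\Xi)|\det D_S|$ over the coordinates in $S$ is at most $2^{sd}$. The Gaussian density of these coordinates is at most $1$. Integrating the other coordinates and summing over $S$ gives
$$
\mathbb E_{\mathbf A}\big[\psi(\Xi(\mathbf A))\,\mathcal J\big]\le\frac{2^{1+d^2+sd}}{\nu(\Omega_i)} .
$$

Take $\psi(y)=\prod_j\psi_j(y_j)$, where $\psi_j$ is the density of $\mathbf Px_j$ given $\mathbf P$ and the $j$-th copy of $\mathbf A_{-i}$. This choice does not depend on $\mathbf A$. Jensen's inequality yields
$$
-s\,h(\mathbf Px^*\mid\mathbf P,\mathbf A_{-i})+\mathbb E\log\mathcal J\le Cd^2+\log\frac1{\nu(\Omega_i)} .
$$
Combining this with (9), (10) and $s\ge d/7$ proves the lemma. ∎

### C.2 Proof of Proposition 5.2

Given $\mathbf A_{-1}$, the output takes at most $2^B$ values. By Lemma C.1 and (F3), the success probability is at most $2^B(Cn2^{-L})^d$. This proves the first inequality. For $d\le3$ it implies the second, so let $d\ge4$.

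Define
$$
\Psi_i(j)=h(\mathbf Px^*\mid\mathbf P,\mathbf A_{-i},\Pi_j).
$$

*Initial value.* Let the rows of $\mathbf N$ be an orthonormal basis of $\ker\mathbf P$. Conditionally on $\mathbf P$ and $\mathbf A_{-i}$, subadditivity gives
$$
h(\mathbf Px^*)\ge h(x^*)+\tfrac12\log\det(\mathbf P\mathbf P^\top)-h(\mathbf Nx^*).
$$
Take expectations and bound the three terms by Lemma C.1, (F2) and (F3):
$$
\Psi_i(0)\ge-d\log(Cn\sqrt d)+s\log d+\frac{d-2s}2\log d-Cd\ge-Cd\lambda .
$$

*During a phase.* Device $i_j$ is silent in phase $j$, so $\Pi_j$ is a function of $(\mathbf A_{-i_j},\Pi_{j-1})$. Hence $\Psi_{i_j}(j)=\Psi_{i_j}(j-1)$.

*Between phases.* Put $i=i_{j+1}$. Apply Lemma C.2 to the product set $\prod_l\Omega_l$ determined by $\Pi_j$, and average over $\Pi_j$. Given $\mathbf A_{-i}$, each possible board has probability $\nu(\Omega_i)$. Therefore
$$
\mathbb E\log\frac1{\nu(\Omega_i)}=H(\Pi_j\mid\mathbf A_{-i})\le B .
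$$
Since $\mathbf A_i$ is part of $\mathbf A_{-i_j}$, we also have $h(\mathbf Px^*\mid\mathbf P,\mathbf A_i,\Pi_j)\ge\Psi_{i_j}(j)$. Thus
$$
\Psi_{i_{j+1}}(j)\ge\Psi_{i_j}(j)-C(d\lambda+B/d).
$$
By induction, $\Psi_{i_J}(J)\ge-CJ(d\lambda+B/d)$.

*Final value.* Let $E$ be the indicator of success, with mean $\alpha\ge1/4$. Conditioning on $E$ lowers entropy by at most $\log2$, and $\hat x$ is a function of $\Pi_J$. By (F3),
$$
\Psi_{i_J}(J)\le\log2+h\big(\mathbf P(x^*-E\hat x)\mid E\big)\le\log2+s\log(8\pi e)-2\alpha sL\log2 .
$$
Comparing the two bounds gives $L\le CJ(\lambda+B/d^2)$. ∎

### C.3 Proof of Proposition 5.3

We encode a path through a tree in the minimizer.

*A lattice.* Following Rogers [19], take a lattice $\Gamma\supseteq\mathbb Z^d$ that is maximal under inclusion among lattices with minimum distance at least $1$. It exists because the covolumes of such lattices are bounded below. Every $y\in\Gamma/3$ is within distance $1$ of $\Gamma$, since otherwise $\Gamma\cup(\Gamma+y)\cup(\Gamma-y)$ would contradict maximality. The covering radius $\kappa$ thus satisfies $\kappa\le\kappa/3+1$, so $\kappa\le3/2$.

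Let $K$ be the least integer with $d\log K\ge2^{J+3}+2\log(B+2)$, and put $N=K^d$. The balls of radius $3/2$ around lattice points of norm at most $3K$ cover the ball of radius $3K/2$. Comparing volumes, we can choose a set $V$ of $N$ such lattice points.

*The losses.* Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. The first three derivatives of $x\mapsto\chi(\|x\|^2)\langle v,x\rangle$ have operator norm at most $C_1\|v\|$, where $C_1\ge1$ is absolute. Put
$$
\varepsilon_0=\frac1{240C_1},\qquad r_0=1,\qquad a_j=\frac{\varepsilon_0r_j^2}{3K},\qquad r_{j+1}=\frac{a_j}{3n}.
$$

Build a tree of depth $J$ whose root has center $0$. A node $u$ of depth $j<J$ has one child $(u,y)$ for each element $y$ of the $n$-fold sumset $V+\dots+V$. The center of this child is $c_u+a_jy/n$. Attach to each node of depth $j$ the closed ball of radius $r_j$ around its center. The balls of the children of $u$ are disjoint and lie in the open ball of radius $r_j/2$ around $c_u$.

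Device $i$ holds independent uniform *pointers* $v_i(u)\in V$, one for each internal node. Its loss is
$$
f_i(x)=\frac12\|x\|^2-\sum_{j<J}\ \sum_{u\text{ of depth }j}a_j\,\chi\Big(\frac{\|x-c_u\|^2}{r_j^2}\Big)\langle v_i(u),x-c_u\rangle .
$$
For $l=1,2,3$, the $l$-th derivative of a summand has norm at most $r_j^{3-l}/240$. Its second and third derivatives vanish outside the shell $r_j/2\le\|x-c_u\|\le r_j$, and these shells are pairwise disjoint. So $\|\nabla^2f_i-\mathbf I\|\le1/240$, and $\nabla^2f_i$ is $(1/240)$-Lipschitz. Also $\|\nabla f_i(0)\|\le\sum_jr_j^2/240\le1/4$. With $g_i^0=0$, the problem lies in $\mathcal F$.

Let $u_0$ be the root and $u_{j+1}=(u_j,\sum_iv_i(u_j))$. Near $c_{u_J}$, the summands of the ancestors of $u_J$ are affine and all other summands vanish. Hence
$$
\nabla f(c_{u_J})=c_{u_J}-\sum_{j<J}\frac{a_j}n\sum_iv_i(u_j)=0,
$$
so $x^*=c_{u_J}$. An estimate within distance $r_J$ of $x^*$ identifies $u_J$. We show that this happens with probability below $1/4$.

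*Pointer chasing.* Let $W_j=v_{i_j}(u_{j-1})$. Let $\mathcal G_j$ consist of $\Pi_{j-1}$ and all pointers at $u_0,\dots,u_{j-2}$. Form $\mathcal G_j'$ by adding $\Pi_j$ and the pointers at $u_{j-1}$ of all devices except $i_j$. Then $\mathcal G_{j+1}=(\mathcal G_j',W_j)$.

Each value of these variables defines a product set of inputs. Passing from $\mathcal G_j$ to $\mathcal G_j'$ puts no new constraint on device $i_j$. Therefore
$$
D_j:=\log N-H(W_j\mid\mathcal G_j)=\log N-H(W_j\mid\mathcal G_j'),\qquad D_1=0 .
$$

Let $j<J$. For $w\in V$, let $Z_w$ be the pointer of device $i_{j+1}$ at the node that equals $u_j$ when $W_j=w$. Given a value of $\mathcal G_j'$, let $\pi_w$ be the conditional probability that $W_j=w$. Let $\beta_w\in[0,\log N]$ be $\log N$ minus the conditional entropy of $Z_w$. Since $W_j$ and $(Z_w)_w$ belong to different devices, they are conditionally independent. Thus
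$$
D_{j+1}=\mathbb E\sum_w\pi_w\beta_w .
$$

Now fix the inputs of all devices except $i_{j+1}$, and all pointers at depths below $j$. The $Z_w$ are then independent and uniform, while $\mathcal G_j'$ takes at most $2^B$ values. Hence $H((Z_w)_w\mid\mathcal G_j')\ge N\log N-B$. By subadditivity, $\mathbb E\sum_w\beta_w\le B$. The terms with $\pi_w\le N^{-1/2}$ therefore contribute at most $B/\sqrt N\le1$ to $D_{j+1}$.

There are at most $\sqrt N$ other terms. If their total probability is $\alpha$, the conditional entropy of $W_j$ is at most $\log2+(1-\alpha/2)\log N$. So they contribute at most $\mathbb E[\alpha]\log N\le2(D_j+1)$.

It follows that $D_{j+1}\le2D_j+3$, and so $D_J+1\le3\cdot2^{J-1}$. Knowing $u_J$ and $\mathcal G_J'$ determines $W_J$. By Fano's inequality, the protocol identifies $u_J$ with probability at most $(D_J+1)/\log N\le3/16$.

A success probability of $1/4$ therefore requires $2^{1-L}>r_J$. Finally,
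$$
\log\frac1{r_J}=(2^J-1)\log\frac{9Kn}{\varepsilon_0}\le C\,4^J\Big(\lambda+\frac{\log(B+2)}d\Big). \qquad∎
$$

### C.4 Proof of Theorem 5.1

**Upper bound.** We quantize within shrinking ranges, as in [21, 15]. In any $D$-dimensional normed space, a ball of radius $R$ has an $\varepsilon R$-net with at most $(3/\varepsilon)^D$ points, for $\varepsilon\le1$.

Set $\gamma=\lceil b/d\rceil$ and $\gamma_{\rm H}=\lceil b/d^2\rceil$. A transfer sends the index of a net point near its target. The net covers the ball around the reference whose radius is $R_{\rm M}$, $R_{\rm H}$ or $R_{\rm G}$ from Section B.1. We take $\varepsilon=2^{-\gamma-2}$ for vectors and $\varepsilon=2^{-\gamma_{\rm H}-2}$ for matrices.

A model transfer also sends $\log_2(\zeta_i/\zeta_i^+)\in\{0,\dots,\gamma\}$, using at most $\gamma$ bits. Both parties can then compute the numbers $\zeta_i,\eta_i,\rho_i$ and the radii. By the remark at the end of Section B.1, Theorems 4.3–4.5 apply.

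A vector transfer uses $O(b+d)$ bits, and a Hessian transfer uses $O(b+d^2)$ bits. Split them into $b$-bit packets, and let the two uplinks take turns. Then $m=O(1+d/b)$ and $m_{\rm H}=O(1+d^2/b)$.

The right side of (5) now bounds $\mathbb E\,T_L$ in each of three cases:

- for $b\le d$, by Theorem 4.3;
- for $d<b\le d^2$, by Theorem 4.4(i);
- for $b>d^2$, by Theorem 4.4(ii), since $d\sqrt{\lambda L/b}\le L$ in this case.

Markov's inequality gives $T^*\le\lceil2\,\mathbb E\,T_L\rceil$, with the expectation maximized over $\mathcal F$.

**Lower bound.** Suppose that a protocol succeeds in $k$ rounds, and put $t=qk$.

*Number of bits.* The number $X$ of participations of a device satisfies $\mathbb E\,2^X\le e^t$. By a union bound, with probability at least $7/8$ no device participates more than $2t+\lambda+2$ times.

*Number of phases.* Let $w=\lfloor(\log_2n)/(2q)\rfloor$, so that $w\ge\lambda/(8q)$. Let $U$ count the devices absent from $w$ given rounds. Since $q\le1/2$, we have $\mathbb E\,U=n(1-q)^w\ge n4^{-qw}\ge1$. The absences of two devices are negatively correlated, so $\mathbb E\,U^2\le\mathbb E\,U+(\mathbb E\,U)^2$. The Cauchy–Schwarz inequality gives $\mathbb P(U>0)\ge1/2$.

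Cut the sequence of rounds whenever every device has appeared since the previous cut. The resulting blocks are i.i.d., and each is longer than $w$ with probability at least $1/2$. The expected number of blocks meeting the first $k$ rounds is therefore at most $2(k/w+1)$. Each block splits into two phases: its last round, and all its earlier rounds. By Markov's inequality, with probability at least $7/8$ there are at most $C(1+t/\lambda)$ phases.

*Reduction.* Put
$$
J=\lceil C(1+t/\lambda)\rceil,\qquad B=\lceil Cb(t+\lambda)\rceil .
$$
Take either of the distributions in Propositions 5.2 and 5.3. With probability at least $1/4$, the protocol succeeds and both events above hold. By averaging, we can fix the participating sets and all random bits so that both events hold and the success probability is at least $1/4$. The server's messages are then functions of the earlier uplink bits. We have obtained a $(J,B)$-protocol, so both propositions apply.

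*The third term.* We claim that $t\ge c\lambda\log(L/\lambda)$. This is clear if $t\ge L$. Otherwise, the limit on $b$ gives $d^{-1}\log(B+2)\le C\sqrt{\lambda L}$. Proposition 5.3 then yields $4^J\ge c\sqrt{L/\lambda}$, which proves the claim for large $C_0$.

*The first two terms.* After enlarging $C_0$, the claim gives $t\ge\lambda$. Thus $J\le Ct/\lambda$ and $B\le Cbt$. By Proposition 5.2,
$$
L\le\frac{Cbt}d+C\lambda\qquad\text{and}\qquad L\le C\Big(t+\frac{bt^2}{\lambda d^2}\Big).
$$
Since $L\ge C_0\lambda$, the first inequality gives $t\ge cdL/b$. The second gives $t\ge c\min\{L,d\sqrt{\lambda L/b}\}$. Combining the three bounds and using $k=tn/\tau$ proves (5). ∎
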